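# Release dates make the TSP strictly harder to approximate under speed augmentation, unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an uncapacitated vehicle that makes several routes from a depot, where the goods of each customer are available only from a given release date. The problem is NP-hard because it contains the Traveling Salesman Problem (TSP). We ask whether the release dates add any difficulty of their own.

In the variant with a deadline, feasibility is already NP-hard, so we let the vehicle travel $\rho$ times faster. Without release dates, any $\rho$-approximation for the TSP then meets the deadline. We prove that there is an absolute constant $c>0$ such that, with release dates, any polynomial time algorithm that meets the deadline of every feasible instance at speed $\rho$ yields a $\max\{1,\rho-c\}$-approximation for the metric TSP. Hence, unless P = NP, the two approximation thresholds differ by at least $c$, although neither is known. For the variant that minimizes the completion time, with no increase of speed, we prove the same reduction for ratios $\rho\le 1.249$.

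## 1 Introduction

In cross-docking and same-day delivery, goods keep reaching the depot after distribution has begun. A dispatcher may send the vehicle out at once, or wait and combine more customers in one route. Archetti, Feillet and Speranza [3] modeled this choice as the *Traveling Salesman Problem with release dates* (TSP-rd). They studied a variant with a deadline and a variant that minimizes the completion time. They observed that both contain the TSP, and solved both in polynomial time on stars and lines.

Later work covers delivery guarantees on the half-line (see [20]), heuristic and exact methods on general graphs (see [2] and [16]), and a model with subadditive route durations (see [8]). On a general metric, the completion time can be approximated within $5/2$ by waiting for the last release date and then following the tour of Christofides [6] and Serdyukov [21]. Speed augmentation is a standard way of relaxing hard time constraints (see [12], and [11] for routing).

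A basic question is whether the TSP-rd is harder than the TSP it contains. For several extensions of the TSP the answer is negative. Traub, Vygen and Zenklusen [23] showed that an $\alpha$-approximation for the TSP gives an $(\alpha+\varepsilon)$-approximation for its path version and for routing from a fixed number of depots. A positive answer is harder to obtain, because the approximability of the TSP is unknown. It lies between values close to 1 (see [14] and [18]) and a value barely below $3/2$ (see [13]). A modest improvement of the lower bound for the TSP-rd would therefore separate nothing.

In this paper we compare the two problems directly. We show that an algorithm meeting the deadline at speed $\rho$ can be turned into a TSP algorithm with ratio $\max\{1,\rho-c\}$, for an absolute constant $c>0$. This holds for symmetric and for asymmetric traveling times, and needs no complexity assumption. If P $\ne$ NP, it follows that the deadline variant is strictly harder to approximate than the TSP. For the completion time we obtain the reduction only when $\rho\le1.249$. The constant $c$ is extremely small, and we do not estimate it. To our knowledge, no separation between the TSP-rd and the TSP was known.

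The proof uses an auxiliary problem in which vertices must be visited within windows of periods. This is a tour version of the covering problem studied by Nagarajan and Shi [17] and by Bosman and Olver [5]. Our hard instances for it use several known ideas:

- the set systems of Lund and Yannakakis [15] and Feige [10];
- canonical paths in graphs with few short cycles, as in Andrews and Zhang [1];
- a recursion in the spirit of the one used by Chuzhoy, Gupta, Naor and Sinha [7] for the priority Steiner tree problem.

We then attach a copy of an arbitrary TSP instance to each vertex. These copies keep the vehicle so busy that release dates alone enforce the windows.

Section 2 defines the problems and summarizes the results. Section 3 builds the auxiliary instances, and Section 4 gives the reductions. Section 5 lists open questions.

## 2 The Traveling Salesman Problem with release dates

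An instance consists of a depot 0, a set of customers, release dates $r_i\ge0$, and rational traveling times that satisfy the triangle inequality. As in [3], traveling times and distances coincide. They are symmetric unless stated otherwise.

A *route* starts and ends at the depot and does not visit it in between. A *schedule* is a sequence of routes with departure times, in which every customer is served by one route. A route cannot depart before the previous route has ended, or before the release date of a customer it serves. At *speed* $\rho$, a route of length $x$ lasts $x/\rho$. Feasibility and optimality of an instance always refer to speed 1.

The TSP-rd(time) minimizes the completion time, and approximation has its usual meaning. The TSP-rd(distance) minimizes the total length subject to completion by a deadline $T$. Deciding its feasibility is NP-hard, so the time constraints must be relaxed.

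**Definition 1.** Let $\rho\ge1$ be rational. A *$\rho$-speed algorithm* runs in polynomial time and, given a feasible instance of the TSP-rd(distance), returns a schedule at speed $\rho$ that is completed by $T$. It is a *$\rho$-approximation* if the total length is also at most $\rho$ times the optimum.

When all release dates are zero, a $\rho$-approximation for the TSP is a $\rho$-approximation in this sense. Our lower bound uses only the speed, and not the guarantee on the length.

Let $\alpha_{\rm TSP}$, $\alpha_{\rm dist}$ and $\alpha_{\rm time}$ be the infima of the ratios achievable in polynomial time for the metric TSP and for the two variants. Table 1 summarizes the results.

| Threshold | Lower bound, if P $\neq$ NP | Upper bound |
|---|---|---|
| $\alpha_{\rm dist}$ (Definition 1) | $\alpha_{\rm TSP}+c$ (Theorem 2) | $4\alpha_{\rm TSP}$ (Theorem 3) |
| $\alpha_{\rm time}$ | $\min\{\alpha_{\rm TSP}+c,\ 1.249\}$ (Theorem 4) | $\alpha_{\rm TSP}+1$ (wait for all goods) |

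Table 1: Approximation thresholds of the TSP-rd

We write $[k]=\{1,\dots,k\}$. The only hardness of approximation result we use is the following consequence of the PCP theorem [4] and parallel repetition [19], applied to the formulas with five occurrences per variable of [10].

**Label Cover.** *For every $\delta>0$, a 3-CNF formula $\Phi$ can be mapped in polynomial time to a simple biregular bipartite graph with sides $U,U'$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{uw}:\Sigma\to\Sigma'$ for every edge $uw$. The degrees and alphabets depend only on $\delta$. Labels $a_u\in\Sigma$ and $b_w\in\Sigma'$ satisfy $uw$ if $\pi_{uw}(a_u)=b_w$. If $\Phi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\delta$ of them.*

## 3 Multi-period networks

In this section we fix a rational $\varepsilon\in(0,1/10]$ and an integer $h\ge1$. A *constant* is a number that depends only on $\varepsilon$ and $h$.

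**Definition 2.** A *network* consists of:

- an undirected multigraph $G$ with edges of length 1, partitioned into $m$ *classes*;
- a number $K$ of *periods* and, for each vertex $v$, a *window* $W(v)$, which is an interval of $[K]$;
- an integer *charge* $g\ge1$.

A *plan* is a list of walks in $G$, each assigned to a period. A single vertex counts as a walk. The plan *serves* $v$ if $v$ lies on a walk whose period is in $W(v)$. Its *cost* is the number of edge traversals plus $g$ times the number of walks.

A plan is *perfect* if it serves all vertices, has one walk per period, and makes exactly one traversal in each class. A perfect plan costs $m+gK$.

We build networks that have a perfect plan when a given formula is satisfiable, and in which serving all vertices is much more expensive otherwise.

### 3.1 Properties

The first property is a version of Feige's hardness result for covering [10]. We prove it in the form that we need.

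**Property 1.** *There are constants $\ell_0,\kappa_0$, an alphabet $\Sigma$ of constant size, and a polynomial time algorithm that maps a 3-CNF formula $\Phi$ to a set $U$, a set $Z$ with $|Z|=\ell_0|U|$, and subsets $S_{u,a}\subseteq Z$ for $u\in U$ and $a\in\Sigma$. Each subset has size $\ell_0$, and each element lies in at most $\kappa_0$ subsets. Moreover:*

*(a) If $\Phi$ is satisfiable, there are labels $a_u$ such that the sets $S_{u,a_u}$, $u\in U$, partition $Z$.*

*(b) Otherwise, for every $x\geq0$, any $x|U|$ of the sets leave uncovered a fraction at least $\exp(-x)-\varepsilon(1+x)$ of $Z$.*

*Both statements also hold for a disjoint union of copies of the system.*

Proof: Let $d=\lceil1/\varepsilon\rceil$, $H=2d/\varepsilon$ and $\delta=\varepsilon/H^2$, and take the Label Cover instance for $\delta$. Let $D$ and $D'$ be the degrees in $U$ and $U'$.

An element of $Z$ is a tuple $(w,u_1,\dots,u_d,f)$. Here $w\in U'$, the $u_i$ are neighbors of $w$, not necessarily distinct, and $f:\Sigma'\to[d]$. The element belongs to $S_{u,a}$ if $u$ is a neighbor of $w$ and $u=u_i$ for $i=f(\pi_{uw}(a))$.

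Each set has size $\ell_0=D\,(D')^{d-1}d^{|\Sigma'|}$, we have $|Z|=\ell_0|U|$, and each element lies in at most $d|\Sigma|$ sets. If a labeling satisfies all edges, the element lies in $S_{u,a_u}$ exactly when $u=u_{f(b_w)}$. This proves (a).

For (b), let $R_u\subseteq\Sigma$ be the set of labels chosen at $u$, so that $|R_u|$ has average $x$. Take a uniformly random element. Each $u_i$ is uniform in $U$, so some $u_i$ has $|R_{u_i}|>H$ with probability at most $dx/H$. Replace every list larger than $H$ by the empty list. This increases the uncovered fraction by at most $dx/H$.

For $b\in\Sigma'$, let $z_b$ be the fraction of indices $i\in[d]$ with $b\in\pi_{u_iw}(R_{u_i})$. Given $w,u_1,\dots,u_d$, the values $f(b)$ are independent, and the element is uncovered with probability
$$\prod_b(1-z_b)\ \ge\ \exp\Big(-\sum_bz_b\Big)-\frac12\sum_bz_b^2 .$$
The inequality holds because $0\le\exp(-z)-(1-z)\le z^2/2$ and all factors lie in $[0,1]$. Also, $\mathbb E\sum_bz_b\le x$.

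Now give each $u$ a random label from $R_u$. Independently, give each $w$ the projection of a random label from the list of a random neighbor. Use arbitrary labels when a list is empty. For $i\ne j$, the expected fraction of satisfied edges is at least
$$\mathbb E\,|\pi_{u_iw}(R_{u_i})\cap\pi_{u_jw}(R_{u_j})|\,/\,H^2 .$$
This fraction is at most $\delta$. Expanding the squares, we obtain $\mathbb E\sum_bz_b^2\le x/d+H^2\delta$. By Jensen's inequality, the original uncovered fraction is at least
$$\exp(-x)-\frac{x}{2d}-\frac{H^2\delta}{2}-\frac{dx}{H}\ \ge\ \exp(-x)-\varepsilon(1+x).$$
The bound is convex in $x$, so it extends to disjoint unions. $\square$

The second property provides permutations that mix well and create no short cycles. A word in symbols $\sigma_j^{\pm1}$ is *reduced* if no symbol is followed by its inverse.

**Property 2.** *Let $\kappa,C,N,L$ be positive integers with $C\ge8\kappa^2/\varepsilon^2$. There are an integer $Q$ and permutations $\sigma_1,\dots,\sigma_N$ of $[Q]$ such that:*

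*(a) No nonempty reduced word of length at most $L$ fixes a point.*

*(b) For all $k\le\kappa$, all distinct indices $j(i,s)$ with $i\in[C]$ and $s\in[k]$, and all $A_1,\dots,A_k\subseteq[Q]$,*
$$\sum_{i=1}^C\Big|[Q]\setminus\bigcup_{s=1}^k\sigma_{j(i,s)}(A_s)\Big|\ \ge\ CQ\Big(\prod_{s=1}^k\Big(1-\frac{|A_s|}{Q}\Big)-\varepsilon\Big).$$

Proof: Choose the permutations independently and uniformly. The left side of (b) has expectation $CQ\prod_s(1-|A_s|/Q)$. Exchanging two values of one permutation changes it by at most 1.

Expose the at most $C\kappa Q$ relevant values one at a time. By Azuma's inequality, the left side falls $\varepsilon CQ/2$ below its expectation with probability at most
$$\exp\big(-\varepsilon^2CQ/(8\kappa)\big)\le\exp(-\kappa Q).$$
There are at most $\kappa N^{C\kappa}2^{\kappa Q}$ choices of $k$, indices and sets. Hence, with probability tending to 1 as $Q$ grows, (b) holds with $\varepsilon/2$ in place of $\varepsilon$.

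Consider the multigraph on $[Q]$ with an arc of color $j$ from $q$ to $\sigma_j(q)$, for all $q$ and $j$. Call a cycle *short* if it has at most $L$ arcs. Directions are ignored, and loops and pairs of parallel arcs count as cycles. Statement (a) holds if there is no short cycle.

For $Q\ge2L$, the expected number of short cycles is at most $\sum_{k\le L}(4N)^k$, which does not depend on $Q$. For large $Q$ we can therefore fix permutations that satisfy (b) with $\varepsilon/2$ and have at most twice this number of short cycles.

We remove these cycles by switching, in the manner of Erdős and Sachs [9]. Take an arc $a\to b$ on a short cycle. As degrees are bounded and $Q$ is large, some arc $a'\to b'$ of the same color lies on no short cycle and has both ends at distance more than $L$ from both $a$ and $b$. Replace the two arcs by $a\to b'$ and $a'\to b$.

By the distance condition, no short cycle uses exactly one new arc. A short cycle using both would contain a path from $a'$ to $b'$ made of old arcs, and this path would form a short cycle with $a'\to b'$. So the number of short cycles decreases.

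The number of switches is bounded independently of $Q$, and each changes the left side of (b) by at most 1. Thus (b) still holds for large $Q$. $\square$

### 3.2 Refinement of a network

Fix a formula $\Phi$ and its set system from Property 1. Let $\mathcal N$ be a network whose charge, degrees and class sizes are bounded by constants, and whose number $m$ of classes is a multiple of $|U|$. We build a network $\mathcal N'$ from many copies of $\mathcal N$. Each edge is replaced by a choice of paths, and the inner vertices of these paths are shared among the copies.

Take $m/|U|$ disjoint copies of the set system, and again call their index set $U$ and their ground set $Z$. Identify $U$ with the set of classes. For an edge $e$ in class $u$, write $S_{e,a}=S_{u,a}$. Let $\kappa$ be a constant bounding the number of pairs $(e,a)$ for which $S_{e,a}$ contains a given element. Set
$$C=\lceil8\kappa^2/\varepsilon^2\rceil,\qquad \ell=C\ell_0,\qquad g'=(\ell+1)g,\qquad L=\lceil g'/\varepsilon\rceil .$$
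Note that $g'>\ell\ge1/\varepsilon$. The graph of $\mathcal N'$ is built in four steps.

1. Obtain $G^+$ from $G$ by replacing each edge $e$ with internally disjoint paths $P_{e,a}$, $a\in\Sigma$, between the ends of $e$. The path $P_{e,a}$ has $\ell$ inner vertices, one for each element of $S_{e,a}\times[C]$.

2. Obtain $B$ by adding to $G^+$ the vertex set $Z\times[C]$. Join each inner vertex to its element by an edge called a *link*. The degrees of $B$ are bounded by a constant. So we can greedily color the links with a constant number $N$ of colors, in such a way that distinct links on a common walk of at most $3L$ edges have different colors.

3. Take $Q$ and $\sigma_1,\dots,\sigma_N$ from Property 2, with $2L$ as the bound on word length. The graph $B'$ consists of $Q$ copies of $G^+$ and the vertices $Z\times[C]\times[Q]$. For each link of color $j$ between an inner vertex $x$ and $(z,i)$, and each $q\in[Q]$, it has a link between copy $q$ of $x$ and $(z,i,\sigma_j(q))$.

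4. Obtain $G'$ by contracting all links of $B'$.

The graph $G'$ has *old vertices* $(v,q)$, where $v$ is a vertex of $G$, and $\ell Qm$ *new vertices* $(z,i,r)$. Its edges are partitioned into the *canonical paths* $P^q_{e,a}$, the images of $P_{e,a}$ in copy $q$. Each has $\ell+1$ edges.

Fix an orientation of each edge $e$ of $G$. For each class $u$, copy $q$ and position $s\in[\ell+1]$, form a class from the $s$-th edges of all paths $P^q_{e,a}$ with $e$ in class $u$. This gives $m'=(\ell+1)Qm$ classes.

There are $K'=QK$ periods, and period $p$ of copy $q$ is $(q-1)K+p$. The window of $(v,q)$ is $(q-1)K+W(v)$. Every new vertex has window $[K']$. The charge is $g'$.

The charge, degrees and class sizes of $\mathcal N'$ are again bounded by constants. The permutations do not depend on $\Phi$, so the construction takes deterministic polynomial time.

**Property 3.** *If $\Phi$ is satisfiable and $\mathcal N$ has a perfect plan, then $\mathcal N'$ has a perfect plan.*

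Proof: Take the labels $a_u$ of Property 1(a). Use the same perfect plan in every copy $q$, and replace the traversal of an edge $e$ in class $u$ by $P^q_{e,a_u}$. This gives one walk per period and one traversal per class, and it serves all old vertices.

Consider a new vertex $(z,i,r)$. The element $z$ lies in some $S_{u,a_u}$. Let $e$ be the traversed edge of class $u$, and let $j$ be the color of the link between $(z,i)$ and $P_{e,a_u}$. Then $(z,i,r)$ lies on $P^q_{e,a_u}$ for $q=\sigma_j^{-1}(r)$. $\square$

The next property says that the shared vertices create no shortcut within a copy.

**Property 4.** *Suppose that a walk in $G'$ has at most $L$ edges, joins two distinct old vertices of copy $q$, and has no old vertex of copy $q$ in its interior. Then it traverses all edges of a canonical path of copy $q$ with the same ends.*

Proof: Insert at most two links at each interior vertex to obtain a walk in $B'$. It has at most $3L$ edges, of which at most $2L$ are links.

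Record $\sigma_j$ when the walk traverses a link of color $j$ towards $Z\times[C]\times[Q]$, and $\sigma_j^{-1}$ when it traverses one in the other direction. These symbols describe how the coordinate in $[Q]$ changes along the walk. The resulting word therefore fixes $q$.

If the word is nonempty, Property 2(a) gives two consecutive symbols that are inverse to each other. The two links have the same color, so they project to the same link of $B$. The coordinate in $[Q]$ does not change between the two traversals. Hence they traverse the same link of $B'$ in opposite directions. Delete the closed subwalk that starts with the first traversal and ends with the second.

Repeating this, we obtain a walk inside copy $q$ of $G^+$. It has the same ends, uses only edges of the original walk, and has no old vertex in its interior. Such a walk traverses a whole path $P_{e,a}$. $\square$

Define
$$\psi_\varepsilon(y)=(1-5\varepsilon)\,(y+\exp(-y)).$$
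This function is positive, increasing and convex on $[0,\infty)$.

**Property 5.** *Suppose that $\Phi$ is unsatisfiable, and let $\Pi'$ be a plan in $\mathcal N'$ that serves all new vertices. There are plans $\Pi_1,\dots,\Pi_Q$ in $\mathcal N$ such that $\Pi_q$ serves $v$ whenever $\Pi'$ serves $(v,q)$, and*
$$\operatorname{cost}(\Pi')\ge\psi_\varepsilon(y)\,m',\qquad\text{where }\ y=\frac1{Qm}\sum_q\operatorname{cost}(\Pi_q).$$

Proof: Let $\Pi'$ have $w$ walks and $E$ edge traversals. Take a walk whose period belongs to copy $q$. If it visits no old vertex of copy $q$, ignore it. Otherwise, cut it at all visits to such vertices, and discard the parts before the first visit and after the last.

Each remaining piece is treated as follows.

- If it has more than $L$ edges, delete it and start a new walk at its last vertex.
- If it has at most $L$ edges and is closed, delete it.
- Otherwise, it contains a canonical path $P^q_{e,a}$ by Property 4. Replace the piece by the edge $e$.

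The resulting walks, in the corresponding periods, form $\Pi_q$. They keep every visit to an old vertex of copy $q$.

Let $k$ be the total number of pieces of the third kind. There are at most $E/L$ pieces of the first kind, so
$$k\le yQm\le k+g(w+E/L).$$
Multiplying the second inequality by $\ell+1$ gives
$$ym'\le(\ell+1)k+g'w+\varepsilon E. \tag{1}$$

Let $F$ be the set of canonical paths found in these $k$ pieces, and let $Y$ be the set of new vertices on no path of $F$. At least $(\ell+1)k$ traversals use edges of paths in $F$. Each vertex of $Y$ either starts a walk or is entered through an edge that is on no path of $F$. Therefore $E+w\ge(\ell+1)k+|Y|$. With (1) and $g'\ge1/\varepsilon$, this gives
$$ym'+|Y|\le(1+\varepsilon)\operatorname{cost}(\Pi'). \tag{2}$$

It remains to bound $|Y|$. Let $A_{e,a}=\{q:P^q_{e,a}\in F\}$. For a fixed $z\in Z$, any two links at vertices of $\{z\}\times[C]$ lie on a common walk in $B$ of at most $\ell+3\le3L$ edges. So these links have distinct colors. By Property 2(b), the fraction of the vertices $(z,i,r)$ that lie in $Y$ is at least
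$$\prod_{(e,a):\,z\in S_{e,a}}\Big(1-\frac{|A_{e,a}|}{Q}\Big)-\varepsilon .$$

The product is the probability that $z$ is uncovered when each $S_{e,a}$ is chosen independently with probability $|A_{e,a}|/Q$. The expected number of chosen sets is $|F|/Q\le ym$. The bound in Property 1(b) is convex and decreasing. Averaging over $z$, we obtain
$$\frac{|Y|}{\ell Qm}\ge\exp(-y)-\varepsilon(2+y).$$
The left side is at most 1 and $1/(\ell+1)\le\varepsilon$. Hence $|Y|/m'\ge\exp(-y)-\varepsilon(3+y)$.

Since $y+\exp(-y)\ge\max\{1,y\}$, we have $3+y\le4(y+\exp(-y))$. So the left side of (2) is at least $(1-4\varepsilon)(y+\exp(-y))\,m'$. Finally, $(1-4\varepsilon)/(1+\varepsilon)\ge1-5\varepsilon$. $\square$

### 3.3 Repeated refinement

We write $\psi_\varepsilon^h$ for the $h$-fold iterate of $\psi_\varepsilon$.

**Theorem 1.** *A 3-CNF formula $\Phi$ can be mapped in polynomial time to a network, with vertices partitioned into nonempty levels $V_0,\dots,V_h$, such that:*

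*(a) $K$ and $g$ are constants, $gK\le\varepsilon m$, and there are at most $2m$ vertices.*

*(b) The windows of each level form a partition of $[K]$ into intervals, and this partition refines that of the next level. The windows of $V_0$ are the single periods, each with the same number of vertices. The vertices of $V_h$ have window $[K]$.*

*(c) If $\Phi$ is satisfiable, there is a perfect plan.*

*(d) If $\Phi$ is unsatisfiable, every plan that serves $V_1\cup\dots\cup V_h$ and a fraction $f$ of $V_0$ costs at least $\psi_\varepsilon^h(f)\,m$.*

Proof: Start from a path with $m=|U|\lceil1/\varepsilon\rceil$ edges, each in its own class, and with $K=g=1$. Refine it $h$ times. Let $V_0$ consist of the copies of the vertices of the path, and let $V_i$ consist of the copies of the vertices that are new at step $i$.

Refinement preserves the ratio $gK/m$ and the fact that there are $m+K$ vertices. This gives (a). Statement (b) follows from the definition of the windows, and (c) follows from Property 3.

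We prove (d) by induction on the number of refinements. In the initial path, the cost of a plan is at least the number of vertices it serves, hence at least $fm$. After $i$ refinements, apply Property 5. The plans $\Pi_q$ serve all vertices outside level 0, and they serve fractions $f_q$ of level 0 with average at least $f$. The iterate $\psi_\varepsilon^{i-1}$ is increasing and convex, so $y\ge\psi_\varepsilon^{i-1}(f)$. The cost is therefore at least $\psi_\varepsilon^{i}(f)\,m'$. $\square$

## 4 Reducing the TSP to the TSP-rd

### 4.1 The construction and its properties

Let $I$ be a TSP instance with integer distances, possibly asymmetric, and let $o$ be one of its cities. Let $\lambda$ be a positive integer, to be used as a guess of the optimum $\operatorname{OPT}(I)$.

Take the network of Theorem 1 for a formula $\Phi$, together with weights $\mu_v\ge0$ that are positive on $V_0$. The weights and a constant $c\in(0,1/2]$ are chosen in Sections 4.2 and 4.3. We write $\mu(A)$ for the weight of a set $A$, and $M$ for the total weight. Put
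$$X=m+gK\le(1+\varepsilon)m .$$

We define an instance $J$ of the TSP-rd.

- **Outer distances.** Vertices $v,v'$ of the network are at distance $\min\{\operatorname{dist}_G(v,v'),g\}$. The depot is at distance $g/2$ from every vertex.
- **Copies.** To each vertex $v$ we attach a copy $I_v$ of $I$, with distances multiplied by $\mu_v/\lambda$, by identifying its city $o$ with $v$. If $\mu_v=0$, then $I_v$ is just $v$. Travel into or out of $I_v$ passes through $v$.
- **Release dates.** Let $\tau_p$ be the total weight of the vertices whose window ends before period $p$. All cities of $I_v$ are customers with release date $\tau_a$, where $a$ is the first period of $W(v)$.
- **Deadline.** $T=M+X$.

The triangle inequality holds, and $J$ is symmetric if $I$ is. Also, $0=\tau_1<\tau_2<\dots<\tau_K$. The length of a route splits into an *inner* part, traveled within the copies, and an *outer* part.

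**Property 6.** *If $\operatorname{OPT}(I)\le\lambda$ and $\Phi$ is satisfiable, then $J$ has a schedule at speed 1 that is completed by $T$.*

Proof: Take a perfect plan, and assign each vertex to one walk that serves it. Route $p$ follows the walk of period $p$ and tours $I_v$ for every vertex $v$ assigned to that walk.

Reserve for route $p$ a time slot equal to the number of edges of its walk, plus $g$, plus the weight assigned to it. Put the slots one after the other, starting at time 0. Their total length is $T$.

All vertices whose window ends before $p$ are assigned to earlier routes. So route $p$ departs no earlier than $\tau_p$, when all its customers have been released. $\square$

Fix $\rho\ge1$. For the TSP-rd(distance), call a schedule *acceptable* if it has speed $\rho$ and is completed by $T$. For the TSP-rd(time), call it acceptable if it has speed 1 and is completed by $\rho T$. In both cases its total length is at most $\rho T$.

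When $\mu_v>0$, the parts of a schedule that lie inside $I_v$ are closed walks through $v$, and together they visit all of $I_v$. Concatenating, shortcutting and rescaling them gives a tour of $I$. Call the schedule *revealing* if one of these tours has length at most $(\rho-c)\lambda$. A schedule that is not revealing travels at least $(\rho-c)\mu_v$ inside each $I_v$.

For $b<K$, let $O_b$ be the weight of the vertices whose window contains both $b$ and $b+1$. Set $\theta_b=0$ for the TSP-rd(distance), and $\theta_b=(\rho-1)\tau_{b+1}$ for the TSP-rd(time).

**Property 7.** *Suppose that $J$ has an acceptable schedule that is not revealing. Then the network has a plan of cost at most $\rho X+cM$ with the following property. If $Y_b$ is the set of unserved vertices whose window ends at $b$, then $Y_K=\emptyset$ and*
$$(\rho-c)\,\mu(Y_b)\le cM+\rho\,(O_b+X)+\theta_b\qquad(b<K). \tag{3}$$

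Proof: The total outer length is at most $\rho T-(\rho-c)M=\rho X+cM$.

Consider a route that visits the copies attached to $v_1,\dots,v_k$, in this order. Its outer length is
$$g+\sum_{i<k}\min\{\operatorname{dist}_G(v_i,v_{i+1}),g\}.$$
Join $v_i$ to $v_{i+1}$ by a shortest path if their distance in $G$ is less than $g$, and start a new walk otherwise. The cost of the resulting walks equals the outer length. Assign them to the largest period $p\in[K]$ for which the route departs at or after $\tau_p$. This defines the plan.

Let $W(v)=[a,b]$. Every route that serves a customer of $I_v$ departs at or after $\tau_a$. If $v$ is unserved in the plan, then $b<K$ and all these routes depart at or after $\tau_{b+1}$.

Let $M^+$ be the weight of the vertices whose window starts after $b$. Their copies are also served entirely by routes departing at or after $\tau_{b+1}$. So these routes have total length at least $(\rho-c)(\mu(Y_b)+M^+)$.

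As the schedule is acceptable, the same routes have total length at most
$$\rho\,(T-\tau_{b+1})+\theta_b=\rho\,(M^++O_b+X)+\theta_b .$$
Comparing the two bounds and using $M^+\le M$ gives (3). $\square$

The last property turns these facts into a TSP algorithm. If a TSP-rd algorithm never returns a revealing schedule, it decides satisfiability, and we can use it to solve $I$ exactly.

**Property 8.** *Suppose that the weights can be computed in polynomial time and that, for all $I$, $\lambda$ and $\Phi$:*

*(a) a polynomial time algorithm returns an acceptable schedule whenever $J$ has a schedule at speed 1 completed by $T$;*

*(b) if $J$ has an acceptable schedule that is not revealing, then $\Phi$ is satisfiable.*

*Then the TSP has a polynomial time $\max\{1,\rho-c\}$-approximation.*

Proof: Fix $I$ and $\lambda$. Given $\Phi$, build $J$, run the algorithm up to its time bound, and check its output. There are three cases.

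- The output is acceptable and revealing. We have a tour of length at most $(\rho-c)\lambda$, and we stop.
- The output is acceptable and not revealing. We answer that $\Phi$ is satisfiable, which is correct by (b).
- No acceptable schedule is returned. We answer that $\Phi$ is unsatisfiable. If $\operatorname{OPT}(I)\le\lambda$, this is correct by Property 6 and (a).

The question whether a given sequence of cities extends to a tour of length at most $\lambda$ is in NP, so it can be written as a 3-CNF formula. Use the test above to answer such questions and to build a tour one city at a time.

Call $\lambda$ *successful* if this process produces a tour of length at most $\max\{1,\rho-c\}\lambda$, either by stopping early or by reaching its end. Success can be checked, and every $\lambda\ge\operatorname{OPT}(I)$ is successful.

We may assume $\operatorname{OPT}(I)\ge1$. Regard 0 as unsuccessful, and start a binary search from 0 and the length of any tour. It finds a successful $\lambda$ such that $\lambda-1$ is unsuccessful. Then $\lambda\le\operatorname{OPT}(I)$, and the tour found for $\lambda$ has the required length. $\square$

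### 4.2 The TSP-rd(distance)

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every rational $\rho\ge1$, a $\rho$-speed algorithm for the TSP-rd(distance) yields a polynomial time $\max\{1,\rho-c\}$-approximation for the metric TSP. The same holds when asymmetric traveling times are allowed in both problems.*

Proof: Even the asymmetric TSP has a 23-approximation [22]. As we will take $c\le1/2$, we may assume $\rho\le24$.

The increasing function $\psi_0(y)=y+\exp(-y)$ satisfies $\psi_0(y)>y$ everywhere, so its iterates tend to infinity. Fix $h$ with $\psi_0^h(1)>25$. By continuity, fix $\varepsilon\le1/26$ with $\psi_\varepsilon^h(1)>25$. This fixes $K$ and $g$. Set
$$\eta=\frac{\varepsilon}{200\,gK},\qquad c=\frac{\varepsilon\,\eta^{h+1}}{4}.$$

Give the vertices of $V_i$ equal weights, with total $\mu(V_i)=X\eta^{\,i-h-1}$. Thus levels with narrower windows are much heavier. We have $M\le2X\eta^{-h-1}$, and so $cM\le\varepsilon X/2\le\varepsilon m$.

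Condition (a) of Property 8 holds by Definition 1. To verify (b), take the plan of Property 7. It costs at most $\rho(1+\varepsilon)m+\varepsilon m$.

Let $b<K$ be the end of a window of level $i$. By Theorem 1(b), only windows of levels above $i$ can contain both $b$ and $b+1$. Hence
$$O_b+X\le\sum_{j>i}\mu(V_j)+X\le2\eta\,\mu(V_i),\qquad cM\le X\le\eta\,\mu(V_i).$$
Since $\rho-c\ge1/2$ and $\rho\le24$, inequality (3) gives $\mu(Y_b\cap V_i)\le100\eta\,\mu(V_i)$.

Summing over $b$, at most a fraction $100K\eta$ of each level is unserved. Serve each such vertex by a one-vertex walk in a period of its window. This adds at most $2m\cdot100K\eta\cdot g=\varepsilon m$ to the cost.

The plan now serves all vertices and costs at most
$$(24+26\varepsilon)\,m\le25m<\psi_\varepsilon^h(1)\,m .$$
By Theorem 1(d), $\Phi$ is satisfiable. Property 8 completes the proof. Symmetry of $I$ was never used. $\square$

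A standard doubling argument shows that the threshold is nevertheless finite.

**Theorem 3.** *An $\alpha$-approximation for the TSP yields a $4\alpha$-approximation for the TSP-rd(distance) in the sense of Definition 1.*

Proof: Let $D_i=T-r_i$. In a feasible instance, the customers with $D_i\le x$ are all served during $[T-x,T]$. So they have a tour through the depot of length at most $x$. In particular, customers with $D_i=0$ can be served at time $T$ at no cost.

Let $\Lambda$ be the length of an $\alpha$-approximate tour of the depot and all customers. We may assume $\Lambda>0$. Put $x_k=2^{-k}\Lambda/\alpha$. Group 0 contains the customers with $D_i>x_1$. For $k\ge1$, group $k$ contains those with $x_{k+1}<D_i\le x_k$.

For each nonempty group $k$ we can compute a route of length at most $\alpha x_k$. Start it at time $T-x_{k+1}$, when its customers have been released. At speed $4\alpha$ it ends by $T-x_{k+2}$, so the routes do not overlap and the deadline is met. The total length is at most $2\Lambda$, which is at most $2\alpha$ times the optimum. $\square$

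### 4.3 The TSP-rd(time)

A vehicle that may finish at time $\rho T$ can postpone part of the work of every period. We therefore use a single refinement, and enforce the windows only for a fraction of about $1/\rho$ of the vertices of $V_0$.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every rational $\rho\in[1,1.249]$, a polynomial time $\rho$-approximation for the TSP-rd(time) yields a polynomial time $\max\{1,\rho-c\}$-approximation for the metric TSP.*

Proof: Let $h=1$ and $\bar\rho=1.249$. We have $1/\bar\rho+\exp(-1/\bar\rho)>1.2496$. So we can fix $\varepsilon\le1/10$ such that
$$\psi_\varepsilon(1/\bar\rho-5\varepsilon)>\bar\rho\,(1+\varepsilon)+\varepsilon . \tag{4}$$

Give weight 0 to $V_1$. Give the vertices of $V_0$ with window $\{p\}$ equal weights, with total $X\varepsilon^{-p}$. Set $c=\varepsilon^{K+1}/4$. Then $M\le2X\varepsilon^{-K}$, and so $cM\le\varepsilon m$.

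Condition (a) of Property 8 is immediate. To verify (b), take the plan of Property 7. It serves all of $V_1$, because those windows end at $K$. Its cost is at most $(\bar\rho(1+\varepsilon)+\varepsilon)\,m$.

Fix $b<K$, and let $s_b$ be the unserved fraction of the vertices of $V_0$ with window $\{b\}$. We have
$$O_b=0,\qquad \tau_{b+1}\le\frac{X\varepsilon^{-b}}{1-\varepsilon},\qquad cM+\rho X\le3X .$$
Dividing (3) by $X\varepsilon^{-b}$ gives
$$(\rho-c)\,s_b\le\frac{\rho-1}{1-\varepsilon}+3\varepsilon\le\rho-1+4\varepsilon .$$
As $c\le\varepsilon^2/4$, it follows that $s_b\le1-1/\rho+5\varepsilon$.

The vertices with window $\{K\}$ are all served, and every period has the same number of vertices of $V_0$. So the plan serves a fraction at least $1/\bar\rho-5\varepsilon$ of $V_0$. By (4) and Theorem 1(d), $\Phi$ is satisfiable. Property 8 completes the proof. $\square$

**Corollary 1.** *There is an absolute constant $c>0$ such that, if P $\ne$ NP,*
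$$\alpha_{\rm TSP}+c\le\alpha_{\rm dist}\le4\,\alpha_{\rm TSP}\qquad\text{and}\qquad\alpha_{\rm time}\ge\min\{\alpha_{\rm TSP}+c,\ 1.249\}.$$

Proof: Take the smaller of the constants of Theorems 2 and 4. If P $\ne$ NP, the TSP has no exact polynomial time algorithm. So whenever one of these theorems applies, $\rho-c>1$ and $\alpha_{\rm TSP}\le\rho-c$. Take the infimum over $\rho$. The upper bound is Theorem 3. $\square$

## 5 Conclusions and future research

Release dates are a source of hardness in their own right. Unless P = NP, the speed that a polynomial time algorithm needs to meet a feasible deadline exceeds the approximation threshold of the TSP by an absolute constant. So the reduction of [23] for the path version has no analogue for the TSP-rd(distance).

For the completion time our result is partial. If P $\ne$ NP, either the TSP-rd(time) is strictly harder to approximate than the TSP, or the TSP has no approximation with ratio below 1.249. The second alternative would go far beyond the known lower bounds for the TSP, but we have not excluded it. Extending Theorem 4 to ratios up to $3/2$ would settle the question.

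Two further questions concern the size and the origin of the gap. Our constant $c$ is tiny, while the upper bounds of Table 1 leave a wide interval. Our instances also use a large, though constant, number of distinct release dates. We do not know whether two release dates already separate the TSP-rd from the TSP.
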